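\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage{lmodern}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setcitestyle{aysep={}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{\textbf{A Short Proof of the Chi-Square Limit for a Test of
Cross-Sectional Dependence in Clustered Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dey, Basak and Das test for weak dependence within clusters by means of a
robust Wald statistic, and they prove that its null limit is chi-square. This
paper derives their theorem from a single characteristic function, that of the
score together with its estimated variance. One second-order Taylor expansion
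handles both, so that neither a central limit theorem nor a law of large
numbers is invoked. The proof takes about a page, and it uses third moments
where the original uses fourth moments.
\end{abstract}

\end{frontmatter}

\section{Introduction} \label{section: introduction}

The reliability of inference from clustered data depends on how strongly the
errors in a cluster are correlated. \citet{dey2026} assess this by regressing
normalized squared cluster scores on cluster sizes and testing for a zero slope.
Their main result (Theorem~2.1) states that the heteroskedasticity-robust Wald
statistic for this slope has a chi-square limit under the null hypothesis.

Results of this type go back to \citet{eicker1963,eicker1967} and
\citet{white1980}; see \citet[Chapter~6]{ding2024} for a textbook account. The
proofs known to us rest on three limit statements. A central limit theorem
treats the score. A law of large numbers treats an infeasible variance
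estimator built from the true errors. A third argument shows that the errors
may be replaced by residuals. Slutsky's theorem then joins the three. This is
also the route of \citet[Lemmas~A.1 and A.2]{dey2026}.

In the literature on self-normalized sums, a sum and its sum of squares are
often studied jointly. \citet{logan1973} use their joint characteristic function
for heavy-tailed variables, where the sum of squares has a random limit.
\citet{mason2005} and \citet[Lemma~3.2]{li2026} obtain joint limits for scalar
triangular arrays. In the Gaussian case, the link between the two sums is known
as Raikov's theorem \citep[see][]{csorgo2012}. We borrow the idea of the joint
characteristic function from this literature, but none of its theorems.

Our contribution is to show that this idea removes one of the three parts of
the usual proof and makes the rest self-contained. The classical
characteristic-function proof of the central limit theorem
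\citep[Section~27]{billingsley1995} expands $e^{it'x}$ to second order. Adding
a quadratic form to the exponent changes only the second-order term of this
expansion, and the same computation then gives the limit of the variance
estimator as well. The residuals contribute one error term, which is bounded by
the standard formula for leverage.

Section~\ref{section: methodology} describes the test, states the results and
compares the two proofs. Section~\ref{section: conclusion} concludes, and
\ref{appendix: proofs} contains the proofs.

\section{Methodology} \label{section: methodology}

\subsection{Model and auxiliary regression}

There are $G$ clusters with non-random sizes $N_1,\dots,N_G$, and cluster $g$
supplies a vector $Z_g\in\mathbb R^k$, where $k$ is fixed. In \citet{dey2026},
the $j$-th entry of $Z_g$ is $(X_{g,j}'e_g^*)^2/N_g$, where $X_{g,j}$ holds the
$j$-th regressor and $e_g^*$ the pooled least squares residuals of the cluster.
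Their theorem involves $Z_g$ only through the auxiliary regression
\begin{equation}\label{eq: auxiliary}
Z_g=\phi+\gamma N_g+\eta_g,\qquad g=1,\dots,G,
\end{equation}
in which the null hypothesis is $H_0:\gamma=\mathbf 0$. Let $\hat\eta_g$ be the
ordinary least squares (OLS) residuals from \eqref{eq: auxiliary}, and let
$\bar N$ be the mean cluster size. The test statistic is
\[
W=S_G'\hat V_G^{-1}S_G,\qquad
S_G=\sum_{g=1}^G(N_g-\bar N)Z_g,\qquad
\hat V_G=\sum_{g=1}^G(N_g-\bar N)^2\hat\eta_g\hat\eta_g'.
\]
When $\hat V_G$ is singular, $W$ may be given any value. We write
\[
d_G=\Big(\sum_{g=1}^G(N_g-\bar N)^2\Big)^{1/2},\qquad
a_g=\frac{N_g-\bar N}{d_G},\qquad m=\max_{1\le g\le G}|a_g|,
\]
and $\|\cdot\|$ denotes the Euclidean norm. The sizes and the errors may depend
on $G$.

\begin{assumption}\label{assump: independence}
For each $G$, the vectors $\eta_1,\dots,\eta_G$ are independent and have mean
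zero.
\end{assumption}

\begin{assumption}\label{assump: moments}
There are constants $\sigma_{\min}>0$ and $M<\infty$ such that
$\mathrm{Var}(\eta_g)\succeq\sigma_{\min}^2I_k$ and $\E\|\eta_g\|^3\le M$ for
all $g$ and $G$.
\end{assumption}

\begin{assumption}\label{assump: sizes}
We have $d_G>0$ for all large $G$, and $m\to0$ as $G\to\infty$.
\end{assumption}

\begin{remark}\label{rem: assumptions}
These conditions follow from Assumptions~5--8 of \citet{dey2026}, which are the
hypotheses of their theorem. Assumptions~\ref{assump: independence} and
\ref{assump: sizes} are their Assumptions~5 and 8. Their Assumption~6 has the
same lower bound on the variance, and it requires
$\E(\lambda'\eta_g)^4\le\kappa$ for all unit vectors $\lambda$. This gives
$\E\|\eta_g\|^4\le k\sum_j\E\eta_{g,j}^4\le k^2\kappa$, so
$M=(k^2\kappa)^{3/4}$ will do. Their Assumption~7, that $d_G^2/G$ stays away
from zero, is not needed. As in their theorem, independence of the $\eta_g$ is
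a hypothesis and is not derived from the underlying clustered regression.
\end{remark}

\subsection{Null distribution of the test statistic}

The weights satisfy
\begin{equation}\label{eq: weights}
\sum_{g=1}^Ga_g=0,\qquad\sum_{g=1}^Ga_g^2=1,\qquad\text{and hence}\quad
G^{-1}\le m^2\le1 .
\end{equation}
Let $H=\sum_ga_g^2\,\mathrm{Var}(\eta_g)\succeq\sigma_{\min}^2I_k$, and
standardize by setting $u_g=H^{-1/2}\eta_g$ and $\hat u_g=H^{-1/2}\hat\eta_g$.
The $u_g$ are independent, with
\begin{equation}\label{eq: standardized}
\E u_g=0,\qquad\sum_{g=1}^Ga_g^2\,\E[u_gu_g']=I_k,\qquad
\E\|u_g\|^3\le M/\sigma_{\min}^3 .
\end{equation}
Define
\[
T=\sum_{g=1}^Ga_gu_g,\qquad Q=\sum_{g=1}^Ga_g^2\,\hat u_g\hat u_g' .
\]
Under $H_0$, we have $S_G=d_GH^{1/2}T$ and $\hat V_G=d_G^2H^{1/2}QH^{1/2}$.
Therefore $W=T'Q^{-1}T$, and it is enough to find the limit law of the pair
$(T,Q)$.

\begin{lemma}\label{lemma: cf}
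Under Assumptions~\ref{assump: independence}--\ref{assump: sizes}, for each
$t\in\mathbb R^k$ and each real symmetric $k\times k$ matrix $B$,
\[
\E\exp\{it'T+i\tr(BQ)\}=\exp\{-\tfrac12\|t\|^2+i\tr B\}+O(m),\qquad G\to\infty .
\]
\end{lemma}

The main term is the characteristic function of $(\xi,I_k)$ with
$\xi\sim N(0,I_k)$. This yields the following result, which contains
Theorem~2.1 of \citet{dey2026} by Remark~\ref{rem: assumptions}.

\begin{theorem}\label{thm: wald}
If Assumptions~\ref{assump: independence}--\ref{assump: sizes} hold and
$\gamma=\mathbf 0$, then $W\xrightarrow{d}\chi^2_{(k)}$ as $G\to\infty$.
\end{theorem}

Both results are proved in \ref{appendix: proofs}.

\begin{remark}\label{rem: comparison}
The proof of Lemma~\ref{lemma: cf} has two steps. Step~1 passes from residuals
to errors by the Cauchy--Schwarz inequality, as does the second half of
Lemma~A.2 of \citet{dey2026}, but it needs no separate bounds for the fitted
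intercept and slope. The main saving is in Step~2. For $B=0$, that step is the
usual proof of the Lyapunov theorem, which their Lemma~A.1 cites, and a general
$B$ requires no further estimate. Thus the law of large numbers in the first
half of their Lemma~A.2, with its entrywise variance bounds, is not needed. Nor
are the Cram\'er--Wold device and Slutsky's theorem, since the convergence is
joint from the start. Fourth moments do not arise because the quadratic form
stays inside a bounded exponential, and its variance is never computed.
\end{remark}

\begin{remark}\label{rem: ui}
The third-moment bound can be weakened to uniform integrability of the
$\|\eta_g\|^2$, the type of condition used by \citet{eicker1963}, with the same
proof. Step~1 uses only second moments. The argument for \eqref{eq: taylor}
bounds the remainder there by $O(\|x\|^2\min\{1,\|x\|\})$. Hence Step~2 and the
lemma hold with $m$ in the error terms replaced by
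\[
m+\max_g\E\big[\|u_g\|^2\min\{1,m\|u_g\|\}\big]
\le m+mL^3+\max_g\E\big[\|u_g\|^2\mathbf 1\{\|u_g\|>L\}\big],
\]
where $L>0$ is arbitrary. Since $\|u_g\|\le\|\eta_g\|/\sigma_{\min}$, letting
$G\to\infty$ and then $L\to\infty$ shows that the left side tends to zero.
\end{remark}

\section{Conclusion} \label{section: conclusion}

We obtained the chi-square limit of \citet{dey2026} by expanding the joint
characteristic function of the score and its robust variance estimator.
Normality of the score and consistency of the estimator, which are usually
proved separately, are the two marginals of this one limit. The argument covers
the original theorem in full and requires fewer moments.

\appendix
\section{Proofs} \label{appendix: proofs}

We use two standard facts about random vectors in a Euclidean space
\citep[Theorems~2.13 and 2.3]{vdv1998}. By L\'evy's continuity theorem,
$Y_n\xrightarrow{d}Y$ if the characteristic functions of $Y_n$ converge
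pointwise to that of $Y$. By the continuous mapping theorem,
$Y_n\xrightarrow{d}Y$ implies $f(Y_n)\xrightarrow{d}f(Y)$ for every measurable
$f$ that is almost surely continuous at $Y$. The constants in the $O(\cdot)$
terms below depend only on $k$, $t$, $B$, $M$ and $\sigma_{\min}$.

\begin{proof}[\textbf{Proof of Lemma \ref{lemma: cf}}]
Put $p(x)=t'x+x'Bx$ for $x\in\mathbb R^k$.

\medskip
\noindent\emph{Step 1:} We reduce the characteristic function to a product.

The OLS formula for the residuals gives
$u_g-\hat u_g=\sum_h(G^{-1}+a_ga_h)u_h$. By \eqref{eq: weights}, the squares of
these coefficients add up to the leverage $G^{-1}+a_g^2\le2m^2$. The $u_h$ are
independent and centered with bounded second moments, so
$\E\|\hat u_g-u_g\|^2=O(m^2)$, and hence $\E\|\hat u_g+u_g\|^2=O(1)$. By the
symmetry of $B$ and the Cauchy--Schwarz inequality,
\[
\E\Big|t'T+\tr(BQ)-\sum_{g=1}^Gp(a_gu_g)\Big|
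\le\sum_{g=1}^Ga_g^2\,\E\big|(\hat u_g-u_g)'B(\hat u_g+u_g)\big|=O(m).
\]
Since $|e^{ir}-e^{is}|\le|r-s|$ for real $r$ and $s$, independence gives
\begin{equation}\label{eq: product}
\E\exp\{it'T+i\tr(BQ)\}=\prod_{g=1}^G\E e^{ip(a_gu_g)}+O(m).
\end{equation}

\medskip
\noindent\emph{Step 2:} We evaluate the product.

Let $q(x)=ix'Bx-\frac12(t'x)^2$. Uniformly in $x\in\mathbb R^k$,
\begin{equation}\label{eq: taylor}
e^{ip(x)}=1+it'x+q(x)+O(\|x\|^3).
\end{equation}
For $\|x\|\le1$ this is Taylor's theorem. For $\|x\|>1$ it holds because
$e^{ip(x)}$, $1$, $t'x$ and $q(x)$ are each $O(\|x\|^2)$. Take $x=a_gu_g$. By
\eqref{eq: standardized} and $|a_g|^3\le ma_g^2$,
\[
\E e^{ip(a_gu_g)}=1+z_g,\qquad z_g=a_g^2\,\E q(u_g)+O(ma_g^2).
\]
In particular, $z_g=O(a_g^2)$. Thus $\max_g|z_g|\le\frac12$ for large $G$, and
the principal logarithm satisfies $\log(1+z_g)=z_g+O(a_g^4)=z_g+O(ma_g^2)$.
Summing with the help of \eqref{eq: weights} and \eqref{eq: standardized},
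\[
\sum_{g=1}^G\log(1+z_g)=\sum_{g=1}^Ga_g^2\,\E q(u_g)+O(m)
=i\tr B-\tfrac12\|t\|^2+O(m).
\]
Exponentiating and substituting in \eqref{eq: product} proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm: wald}}]
The pairs $(t,B)$ with $B$ symmetric form a Euclidean space with inner product
$t_1't_2+\tr(B_1B_2)$. Since $m\to0$, Lemma~\ref{lemma: cf} and L\'evy's theorem
give $(T,Q)\xrightarrow{d}(\xi,I_k)$ with $\xi\sim N(0,I_k)$. In particular, $Q$
is singular with probability tending to zero, so we may take $W=0$ on that
event. The map $(x,A)\mapsto x'A^{-1}x$, set to zero for singular $A$, is
continuous at every point $(x,I_k)$. Hence
$W=T'Q^{-1}T\xrightarrow{d}\xi'\xi\sim\chi^2_{(k)}$.
\end{proof}

\end{document}
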